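\documentclass[10pt, a4paper]{article}
\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmax}{\beta_{\max}}

\begin{document}

\LARGE
\noindent \textbf{The Breakdown Point of the MDUMIQE Multiple Quantile Estimator in Dynamically Varying Data Streams}
\normalsize
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The MDUMIQE method of Hammer, Yazidi and Rue tracks $K$ quantiles of a data stream. It keeps the estimates ordered by tying each step to the gaps between them, and it has been regarded as robust because it only compares samples with estimates. We determine how robust it is.

Suppose that each sample is replaced, with probability $\eps$, by a value that may depend on the past, and that the logarithms of the clean samples have uniformly bounded densities and tight laws. For every step parameter $\beta$ below the limit at which estimates can turn negative, all estimates except the two outer ones have the same breakdown point, which we give in closed form. It is less than the smallest spacing $\Delta$ between the quantile levels, and hence less than $1/(K-1)$, even for the median. For the 99 percentiles and the recommended $\beta=1/2$, it is $0.72\%$.

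For equally spaced levels we prove three more results. Filling in missing samples with the current median estimate, at any rate above the breakdown point, freezes that estimate almost surely. If the levels span a fixed interval $[a,1-a]$, long periodic bursts of one fixed value, making up a fraction $O(1/K)$ of the stream, stop the tracking across that value with high probability. Finally, no adaptive choice of $\beta$ raises the breakdown point above $\Delta$.
\end{abstract}

\section{Introduction}

This paper concerns the amount of corrupted data that an incremental estimator of several quantiles can tolerate. Such estimators often monitor a stream without supervision, so they have to cope with faulty readings, default codes and manipulated samples. Hammer, Yazidi and Rue \cite{HYR} ask for a method with three properties:
\begin{itemize}
\item[1.] It follows changes in the distribution of the stream.
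\item[2.] It resists outliers.
\item[3.] Its estimates are correctly ordered after every sample.
\end{itemize}
Their method, MDUMIQE, secures the third property by limiting each step according to the distance to the neighbouring estimates. They argue for the second from the fact that an update only asks whether the sample lies above or below the estimate. This does bound the effect of a single outlier. We show that it does not protect against a small but persistent fraction of them.

An example illustrates the problem. Suppose that we track the 99 percentiles with the step parameter $\beta=1/2$ recommended in \cite{HYR}. One per cent of the readings are missing at random, and we fill them in with the current median estimate. Each filled-in value falls in the gap just below that estimate. Once this gap is the smallest one, each such value halves it, while an ordinary sample widens it by only half a per cent. The gap closes, and the steps of the median estimate vanish with it. From then on the estimate ignores the data, and no other estimate can pass it.

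Incremental quantile estimators go back to stochastic approximation methods such as that of Tierney \cite{Tierney}, and MDUMIQE extends the multiplicative estimator DUMIQE \cite{YH}. The theory in \cite{HYR} concerns a static stream in the limit $\beta\to0$. The same authors later observed in experiments that the limited steps can be too small for rapidly changing streams, and proposed conditional quantiles instead \cite{Joint}. Automatic tuning of incremental estimators is studied in \cite{Oracle}. Another family of methods obtains the ordering without reducing the step size. Chen, Keilbar and Wu \cite{CKW} smooth the update, Ding, Gibbs and Tibshirani \cite{DGT} project a hidden vector of estimates, and Ochoa Rivera and Tewari \cite{OT} use projected and exponentiated gradients. These papers establish inference, calibration and tracking guarantees for their own recursions, which do not cover gap-limited steps.

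The usual global measure of robustness is the breakdown point \cite{Hampel,DH}. For the sample $q$-quantile it is asymptotically $\min(q,1-q)$. Saving memory can lower it, as the remedian shows \cite{RB}, and a trade-off between robustness and adaptivity in stochastic approximation is studied in \cite{FNY}. The earlier idea closest to ours is the implosion of scale estimators, see e.g.\ \cite{RC}: a point mass larger than $q'-q$ can make the sample quantiles at levels $q<q'$ coincide. For sample quantiles this does little harm, since each stays close to its correct rank. For MDUMIQE the imploding distance is also the step size. We have found no earlier analysis of its breakdown point.

In this paper we compute that breakdown point exactly for all but the two outer estimates. The clean stream may vary arbitrarily, subject to a density bound and tightness (Theorem \ref{thm:main}). The same threshold decides whether imputation as in the example freezes the estimator (Theorem \ref{thm:impute}). For equally spaced levels in $[a,1-a]$, a contamination rate of order $1/K$ stops the tracking even when the contamination is one constant, inserted in long bursts at fixed times (Theorem \ref{thm:constant}). Lastly, we bound what any tuning of the method can achieve (Theorem \ref{thm:class}).

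\section{Estimation of multiple quantiles from contaminated streams}

Fix $K\ge3$ levels $0<q_1<\dots<q_K<1$, and put $\Delta_k=q_{k+1}-q_k$ and $\Delta=\min_k\Delta_k$. A \emph{state} is a vector of estimates $0<Q_1<\dots<Q_K$. We write $Q_{k,n}$ for estimate $k$ at time $n$, and a prime marks the value after one update. Define
\begin{align}
H_k=\frac{Q_{k+1}-Q_k}{(1-q_{k+1})Q_{k+1}+q_kQ_k}\quad(1\le k<K),\qquad h_k=\min(H_{k-1},H_k),
\end{align}
with $H_0=H_K=\infty$. On receiving a sample $x$, MDUMIQE \cite{HYR} sets
\begin{align}
\label{eq:update}
Q_k'=Q_k\bigl(1+\beta h_k(q_k-\one\{x\le Q_k\})\bigr),\qquad k=1,\dots,K.
\end{align}
The method presupposes positive estimates. We therefore assume throughout that
\begin{align*}
0<\beta<\bmax:=\frac{1-q_2}{1-q_1},
\end{align*}
since for $\beta>\bmax$ a single update can make $Q_1$ negative. We call $(Q_k,Q_{k+1}]$ \emph{gap} $k$, and say that a sample in this interval \emph{hits} the gap.

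A clean stream is a sequence of independent samples $X_n\sim F_n$ on $(0,\infty)$. We call it \emph{regular} if the laws of $\log X_n$ are tight and have densities bounded by a common constant $\Lambda$. Nothing is assumed about how fast $F_n$ changes.

At each step, independently of the past, the sample is replaced with probability $\eps$ by a value chosen by an \emph{adversary}. The adversary sees the past and may randomize. This is the malicious error model of Valiant, see \cite{KL}. For a condition $E$ on the state, write
\begin{align*}
\Pbar(E)=\limsup_{N\to\infty}\frac1N\sum_{n<N}P(E\text{ holds at time }n).
\end{align*}
Estimate $k$ \emph{withstands} $\eps$ if, for every regular stream,
\begin{align*}
\lim_{z\to\infty}\ \sup\ \Pbar\bigl(Q_k\notin[1/z,z]\bigr)=0,
\end{align*}
where the supremum is over all initial states and adversaries. The supremum over initial states expresses property 1, since an earlier regime may have left the estimates anywhere. The \emph{breakdown point} of an estimate is the supremum of the rates that it withstands.

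\subsection{The breakdown point}

When the smallest $H_k$ is small, a hit multiplies it by about $1-\beta$. Any other sample multiplies it by about
\begin{align*}
A_k=1+\frac{\beta\Delta_k}{1-\Delta_k}.
\end{align*}
Put $A=\min_kA_k=1+\beta\Delta/(1-\Delta)$. The two effects balance on the logarithmic scale when hits occur at the rate
\begin{align}
\label{eq:threshold}
\eps^*=\frac{\log A}{\log A-\log(1-\beta)}.
\end{align}
Since $\Delta(1-\beta)+(1-\Delta)A=1$, Jensen's inequality gives
\begin{align*}
\eps^*<\Delta<\frac1{K-1}.
\end{align*}
Also $\eps^*\to\Delta$ as $\beta\to0$. Our main theorem says that $\eps^*$ is the breakdown point of each of the estimates $2,\dots,K-1$.

\begin{theorem}
\label{thm:main}
Let $K\ge3$ and $0<\beta<\bmax$, and let the clean stream be regular.
\begin{itemize}
\item[(a)] If $\eps<\eps^*$, then the estimates $2,\dots,K-1$ withstand $\eps$.
\item[(b)] If $\eps>\eps^*$, then for every $k$, every $z>1$ and every initial state there is an adversary under which, almost surely, $Q_{k,n}\notin[1/z,z]$ for all large $n$.
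\item[(c)] Suppose that $F_n=F$ for all $n$. Let $\eps<\Delta$, $2\le k\le K-1$ and $\gamma>0$. Then, uniformly over initial states and adversaries,
\begin{align*}
\Pbar\bigl((1-\eps)F(Q_k)\notin[q_k-\eps-\gamma,\ q_k+\gamma]\bigr)=O(\sqrt\beta)\qquad\text{as }\beta\to0.
\end{align*}
\end{itemize}
\end{theorem}

\noindent Appendix \ref{app:main} contains the proof. The points $u$ with $q_k-\eps\le(1-\eps)F(u)\le q_k$ are exactly the $q_k$-quantiles of the mixtures $(1-\eps)F+\eps G$. In the limit of small $\beta$, the worst-case bias of MDUMIQE is therefore no larger than that of the ordinary quantile when $\eps<\Delta$. Beyond $\Delta$ it is unbounded.

\subsection{Failure without an opponent}

The adversary in Theorem \ref{thm:main}(b) acts on purpose. The same threshold appears when missing values are replaced by the current estimate $Q_{j+1}$, since that value hits gap $j$.

\begin{theorem}
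\label{thm:impute}
Under the assumptions of Theorem \ref{thm:main}, let $j$ satisfy $\Delta_j=\Delta$, and suppose that every replaced sample hits gap $j$. Start from any state. If $\eps>\eps^*$, then almost surely $Q_{j,n}$ and $Q_{j+1,n}$ converge exponentially fast to a common limit in $(0,\infty)$. If $\eps<\eps^*$, then almost surely no estimate converges to a limit in $(0,\infty)$.
\end{theorem}

\noindent The proof is in Appendix \ref{app:impute}. Convergence is a failure here, because it occurs however much the true quantiles continue to move.

Imputation still feeds the estimates back into the stream. The next result uses no feedback. It models a sensor that reports a default value $z$ during regular outages.

\begin{theorem}
\label{thm:constant}
For $a\in(0,1/2)$ and $\beta\in(0,1)$ there is a constant $C_*=C_*(a,\beta)$ with the following property. Let the $K$ levels be equally spaced from $a$ to $1-a$, and let $C_*/K<\eps<1$. Fix a regular stream, an initial state, $z>0$ and $\eta>0$. In every block of $T$ consecutive samples, replace the first $\lceil\eps T\rceil$ by $z$.

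There is $\chi>0$ such that, for all sufficiently large $T$, the following holds with probability at least $1-\eta$. For every $r>1$ and all large $n$, an estimate that is below $z/r$ at time $n$ stays below $z$ until time $(1+\chi)n$, and an estimate that is above $rz$ stays above $z$ for equally long.
\end{theorem}

\noindent The proof is in Appendix \ref{app:constant}. On this event, each estimate crosses $[z/r,rz]$ only $O(\log N)$ times during the first $N$ samples. The quantiles of a periodic stream can cross it in every period, however slowly the stream varies.

\subsection{Limits of tuning}

One might try to repair the method by adjusting $\beta$ during the run, or by using a different value for each gap. We call a method a \emph{pair rule} if, before each sample, it chooses numbers $\beta_{k,n}\in[0,\bmax)$ and replaces $\beta h_k$ in \eqref{eq:update} by
\begin{align*}
\lambda_k=\min(\beta_{k-1,n}H_{k-1},\ \beta_{k,n}H_k).
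\end{align*}
The missing term is omitted for $k=1$ and $k=K$. The choice may use the whole past, with unlimited memory and randomization.

\begin{theorem}
\label{thm:class}
(a) For every pair rule, the estimates $K-1$ and $K$ withstand no $\eps>\Delta_{K-1}$.

(b) If the levels are equally spaced and $\beta_{k,n}=\beta_n$ does not depend on $k$, then no estimate withstands any $\eps>\Delta$.
\end{theorem}

\noindent The proof is in Appendix \ref{app:class}. For equally spaced levels, no pair rule gives all interior estimates a breakdown point above $\Delta$. By Theorem \ref{thm:main}, a small constant $\beta$ already comes arbitrarily close to this bound.

Three remarks put the results in context.\\[1mm]
\textit{Remark 1}: Ordered estimates do not in themselves require this loss. Run $K$ separate DUMIQE estimators, that is, \eqref{eq:update} with a constant $\lambda$ in place of $\beta h_k$, and report them in sorted order, in the manner of \cite{CFG}. The $k$th reported value lies between $\min_{i\ge k}Q_i$ and $\max_{i\le k}Q_i$. If $\eps<\min(q_k,1-q_k)$ and $\lambda$ is small, the drift argument of Lemma \ref{lem:position} applies to $Q_i$ for $i\le k$ and to $1/Q_i$ for $i\ge k$. Hence the reported value withstands $\eps$.\\[1mm]
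\textit{Remark 2}: There is no conflict with the convergence theorem in \cite{HYR}. Independent outliers from one fixed distribution leave a static stream static. The failures above use either feedback or contamination that varies in time.\\[1mm]
\textit{Remark 3}: The theorems describe long-run behaviour. We do not bound the time until the estimator freezes, and the waiting times and block lengths used in the proofs can be very large. We also leave the case $\eps=\eps^*$ open.

\section{Examples}

Table \ref{tab:1} evaluates \eqref{eq:threshold} at $\beta=1/2$ for five of the sets of levels used in the experiments of \cite{HYR}, and for the percentiles. The entries come from the formula and not from simulation. In each case $\bmax>1/2$. The $\chi^2$ streams of \cite{HYR} are regular, and so are the normal streams after the exponential transformation suggested there.

\begin{table}[h]
\centering
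\begin{tabular}{lcccc}
Levels & $K$ & $\Delta$ & MDUMIQE & Sample quantile\\ \hline
Normal, median & 3 & 0.288 & 21.0\% & 50.0\%\\
Normal, median & 9 & 0.0624 & 4.5\% & 50.0\%\\
$\chi^2$, median & 9 & 0.0310 & 2.2\% & 49.4\%\\
Normal, tail & 9 & 0.0057 & 0.41\% & 5.5\%\\
$\chi^2$, tail & 9 & 0.0031 & 0.22\% & 3.4\%\\
Percentiles & 99 & 0.01 & 0.72\% & 50.0\%
\end{tabular}
\caption{Breakdown point of the middle estimate for $\beta=1/2$, compared with $\min(q,1-q)$ at the same level.}
\label{tab:1}
\end{table}

The first two rows cover the same range of levels. Adding six intermediate levels lowers the breakdown point of the median from $21\%$ to $4.5\%$. In the two tail rows, the value is set by the two highest levels, although it applies to every interior estimate.

\section{Closing remarks}

We have found the exact breakdown point of the interior estimates of MDUMIQE under contamination at random times. It is set by the closest pair of levels. Imputed values reach the same threshold, and for equally spaced levels no tuning within the pair rules protects all estimates beyond the spacing $\Delta$. When many quantiles are needed from unreliable data, it is safer to order the reported values than to shorten the steps.

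Two questions remain. We do not know whether an adversary who also chooses the times of the corrupted samples can succeed at a rate below $\eps^*$. We also do not know whether a step size rule outside the pair rules, storing only the $K$ ordered estimates, can have a breakdown point for the median that does not decrease with $K$.

\clearpage
\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first describe a single update. We then treat rates below the threshold by drift arguments of the standard kind \cite{MT}, and finally rates above it.

Put $y_k=\log Q_k$ and $M=\min_kH_k$. Let $a=\min(q_1,1-q_K)$ and $b=1-\beta/\bmax$. The constants $c$ and $C$ depend only on positive lower bounds for $a$ and $b$. The constant $c\in(0,1)$ is fixed by Lemma \ref{lem:step}, while $C$ may change from line to line. Primed constants may also depend on the other fixed parameters, but not on the initial state or the adversary. Note that $1-\beta\ge b$ and $1<A<2$.

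\subsection{A single update}

\begin{lemma}
\label{lem:step}
For every state and sample, the following hold.
\begin{itemize}
\item[(i)] For every $i$ we have $h_i\le1/a$ and $c\beta h_i\le|y_i'-y_i|\le C\beta h_i$. For every gap $k$,
\begin{align}
\label{eq:inward}
(Q_k'-Q_k)_++(Q_{k+1}-Q_{k+1}')_+\le\beta(Q_{k+1}-Q_k).
\end{align}
\item[(ii)] We have $H_k'\ge cH_k$, $|H_k'-H_k|\le C\beta H_k$ and $H_k\le C(y_{k+1}-y_k)$. If $H_k\le1/2$, then $y_{k+1}-y_k\le2H_k$.
\item[(iii)] Let $0<\mu\le\min(H_{k-1},H_k,H_{k+1})$. Up to errors of at most $C\beta H_k^2$,
\begin{align*}
(1-\beta)H_k&\le H_k'\le H_k-\beta\mu&&\text{if gap $k$ is hit,}\\
A_k\mu+(1-\beta)(H_k-\mu)&\le H_k'\le A_kH_k+\beta(H_k-\mu)&&\text{otherwise.}
\end{align*}
\item[(iv)] With $\mu$ as in (iii), $H_k'\ge G_k^+(\mu)$ if both ends of gap $k$ move up, and $H_k'\ge G_k^-(\mu)$ if both move down. Here $G_k^\pm(\mu)$ is the value of $H_k'$ in that case when $H_k=h_k=h_{k+1}=\mu$. These functions are continuous and satisfy $G_k^\pm(\mu)>\mu$.
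\end{itemize}
\end{lemma}

\begin{proof}
Write $q=q_k$ and $s=1-q_{k+1}$, so that $q+s=1-\Delta_k$. Since $H_k<1/s$, we have $h_i<1/(1-q_i)$ for $i\ge2$ and $h_1<1/(1-q_2)$. Every factor in \eqref{eq:update} therefore lies in $[b,1+1/a]$, which gives the bounds on $|y_i'-y_i|$. The left side of \eqref{eq:inward} is at most $\beta H_k(qQ_k+sQ_{k+1})$, which equals the right side. So the numerator of $H_k$ is multiplied by at least $1-\beta$ and its denominator by at most $1+1/a$. This gives $H_k'\ge cH_k$.

We have $H_k=\varphi(y_{k+1}-y_k)$ with $\varphi(t)=(e^t-1)/(se^t+q)$. Equivalently,
\begin{align*}
Q_{k+1}/Q_k=\rho(H_k),\qquad\rho(H)=\frac{1+qH}{1-sH}.
\end{align*}
For $t\ge0$ the derivative of $\varphi$ lies in $(0,a^{-2}]$ and equals $1/(1-\Delta_k)+O(t)$. Also $\log\rho(H)\le2H$ for $H\le1/2$. This proves (ii). With $\sigma_i=q_i-\one\{x\le Q_i\}$, it also gives
\begin{align*}
H_k'=H_k+\frac{\beta(h_{k+1}\sigma_{k+1}-h_k\sigma_k)}{1-\Delta_k}+O(\beta H_k^2).
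\end{align*}
For $H_k\le1/2$ this is Taylor's formula, and for larger $H_k$ it follows from (ii). The expression $h_{k+1}\sigma_{k+1}-h_k\sigma_k$ equals $-sh_{k+1}-qh_k$ for a hit, $(q+\Delta_k)h_{k+1}-qh_k$ for a move up, and $(s+\Delta_k)h_k-sh_{k+1}$ for a move down. Inserting $\mu\le h_k,h_{k+1}\le H_k$ and $q,s\le1-\Delta_k$ gives (iii).

For (iv), the new ratio $Q_{k+1}'/Q_k'$ is at least
\begin{align*}
\frac{\rho(H_k)}{1+\beta qH_k}\,(1+\beta q_{k+1}\mu)\qquad\text{or}\qquad\frac{\rho(H_k)(1-\beta sH_k)}{1-\beta(1-q)\mu},
\end{align*}
for a move up or down respectively. Both expressions increase with $H_k$. At $H_k=\mu$ they are the ratios that define $G_k^\pm(\mu)$, and they exceed $\rho(\mu)$.
\end{proof}

Put $C_0=4/c$, and call gap $k$ \emph{narrow} if $H_k\le C_0M$. Let $\mu\le M$. A gap with $H_k>C_0\mu$ has $H_k'\ge4\mu$, whether it is hit or not. Applying (iii) to the other gaps gives
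\begin{align}
H_k'&\ge(A-C\beta\mu)\mu&&\text{for every gap $k$ that is not hit,}\label{eq:nothit}\\
M'&\ge(A-C\beta M)M&&\text{if no narrow gap is hit,}\label{eq:grow}\\
M'&\ge(1-\beta-C\beta M)M&&\text{always.}\label{eq:shrink}
\end{align}
By (ii), for $u\le1/2$ and conditionally on the past,
\begin{align}
\label{eq:clean}
P(\text{a sample from $F_n$ hits some gap with }H_k\le u)\le2K\Lambda u.
\end{align}

\subsection{Below the threshold}

The next two lemmas allow any law for the samples. Their bounds depend on that law only through the constants in the hypotheses, and do not depend on the initial state.

\begin{lemma}
\label{lem:gap}
Suppose that, whenever $M\le m_1$, the conditional probability of hitting a narrow gap is at most $\eps_0$.
\begin{itemize}
\item[(i)] If $\eps_0<\eps^*$, then $\limsup_nEM_n^{-\theta}\le C'$ for some $\theta>0$.
\item[(ii)] If $\eps_0<\Delta$, then $\limsup_nEM_n^{-1}\le C'$ for all small $\beta$, with $C'$ independent of $\beta$.
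\end{itemize}
\end{lemma}

\begin{proof}
Take a small $m\le m_1$. When $M\le m$, \eqref{eq:grow} and \eqref{eq:shrink} bound the conditional mean of $(M'/M)^{-\theta}$ by
\begin{align*}
r=\eps_0(1-\beta-C\beta m)^{-\theta}+(1-\eps_0)(A-C\beta m)^{-\theta}.
\end{align*}
In case (i), $\eps_0\log(1-\beta)+(1-\eps_0)\log A>0$. Hence $r<1$ if first $m$ and then $\theta$ is small. When $M>m$ we have $M'\ge cm$. Thus $EM_{n+1}^{-\theta}\le rEM_n^{-\theta}+(cm)^{-\theta}$, which proves (i).

In case (ii), take $\theta=1$. Then
\begin{align*}
r=1-\beta\frac{\Delta-\eps_0}{1-\Delta}+O(\beta m+\beta^2)\le1-c'\beta
\end{align*}
for a fixed small $m$ and all small $\beta$. When $M>m$ we use $M'\ge(1-C\beta)M$. This gives $EM_{n+1}^{-1}\le(1-c'\beta)EM_n^{-1}+C'\beta$, with constants independent of $\beta$.
\end{proof}

\begin{lemma}
\label{lem:position}
Suppose that $\limsup_nEM_n^{-\theta}\le C'$. Let $p_k$ be the conditional probability that $x\le Q_k$.
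\begin{itemize}
\item[(i)] If $p_k\ge q_k+\gamma$ whenever $Q_k>z_0$, where $\gamma>0$, then $\Pbar(Q_k>z)\to0$ as $z\to\infty$.
\item[(ii)] Let $p<\eps^*$ if $k\ge2$, and let $p$ be sufficiently small if $k=1$. If $p_k\le p$ whenever $Q_k<1/z_0$, then $\Pbar(Q_k<1/z)\to0$ as $z\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The conditional mean of $Q_k'-Q_k$ is
\begin{align*}
\beta h_kQ_k(q_k-p_k)\le-\beta\gamma MQ_k\one\{Q_k>z_0\}+\beta z_0/a.
\end{align*}
Sum over time and use $Q_k>0$. The upper limit of the time averages of $E[MQ_k\one\{Q_k>z_0\}]$ is then at most $z_0/(a\gamma)$. For $z>z_0$, Markov's inequality gives
\begin{align*}
\Pbar(Q_k>z)\le\Pbar(M<z^{-1/2})+\frac{z_0}{a\gamma\sqrt z}\longrightarrow0.
\end{align*}

(ii) We have $h_k\le\bar h$, where $\bar h=1/(1-q_k)$ for $k\ge2$ and $\bar h=1/(1-q_2)$ for $k=1$. For $\alpha>0$ the function
\begin{align*}
f(h)=p\,(1-\beta h(1-q_k))^{-\alpha}+(1-p)(1+\beta hq_k)^{-\alpha}
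\end{align*}
is convex on $[0,\bar h]$, and $f(0)=1$. If $k\ge2$, the two bases at $h=\bar h$ are $1-\beta$ and $1+\beta q_k/(1-q_k)\ge A$. Since $p<\eps^*$, we get $f(\bar h)<1$ for small $\alpha$. If $k=1$, then $f(\bar h)<1$ for $\alpha=1$ and small $p$. In both cases convexity gives $f(h)\le1-c'h$.

So $V=Q_k^{-\alpha}$ has conditional drift at most $-c'MV\one\{V>z_0^\alpha\}+C'$. The argument of (i) now applies to $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Choose $\eps_0\in(\eps,\eps^*)$. By \eqref{eq:clean}, for small $M$ a narrow gap is hit with probability at most $\eps+2K\Lambda C_0M\le\eps_0$. Hence Lemma \ref{lem:gap}(i) applies. Moreover,
\begin{align}
\label{eq:pk}
(1-\eps)F_n(Q_k)\le p_k\le(1-\eps)F_n(Q_k)+\eps.
\end{align}
For $2\le k\le K-1$ we have $\eps<\Delta<1-q_k$. By tightness, both parts of Lemma \ref{lem:position} therefore apply for large $z_0$, the second with $p=\eps_0$.
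\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
All constants in this proof are independent of small $\beta$. As above, Lemma \ref{lem:gap}(ii) applies, so $\Pbar(M<\sqrt\beta)=O(\sqrt\beta)$. We may assume that $\gamma<\min(q_k,1-q_k)-\eps$.

Choose $u<v$ with $(1-\eps)F(e^u)=q_k+\gamma/2$ and $(1-\eps)F(e^v)=q_k+\gamma$. The increment of $y_k$ is $O(\beta)$, and its conditional mean is $\beta h_k(q_k-p_k+O(\beta))$. By \eqref{eq:pk}, this mean is at most $-\beta\gamma M/4$ when $y_k>u$ and $\beta$ is small. Since $(t+d)_+^2\le t_+^2+2t_+d+d^2$, the function $(y_k-u)_+^2$ has conditional drift at most
\begin{align*}
-\tfrac12\beta\gamma M(y_k-u)_++C\beta^2.
\end{align*}
So the upper limit of the time averages of $E[M(y_k-u)_+]$ is $O(\beta)$, and
\begin{align*}
\Pbar(y_k>v)\le\Pbar(M<\sqrt\beta)+\frac{O(\beta)}{(v-u)\sqrt\beta}=O(\sqrt\beta).
\end{align*}
For the other side, choose $v<u$ with $(1-\eps)F(e^u)=q_k-\eps-\gamma/2$ and $(1-\eps)F(e^v)=q_k-\eps-\gamma$. The same argument applies to $(u-y_k)_+^2$.
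\end{proof}

\subsection{Above the threshold}

Fix $j$ with $\Delta_j=\Delta$, and put $W=(y_{j+1}-y_j)/M$.

\begin{lemma}
\label{lem:trap}
Let $\eps>\eps^*$ and $D>0$. Suppose that $W\le D$ at some time, and that every later replaced sample hits gap $j$. With conditional probability at least $\pi(D)>0$, both of the following then hold:
\begin{itemize}
\item $H_j$ tends to zero exponentially fast;
\item $y_j$ never falls more than $1$ below, and $y_{j+1}$ never rises more than $1$ above, its starting value.
\end{itemize}
The bound $\pi(D)$ does not otherwise depend on the state or the time.
\end{lemma}

\begin{proof}
We measure the lead of gap $j$ over the other gaps by
\begin{align*}
U=\min\Bigl(1,\ \min_{i\ne j}H_i/H_j-1\Bigr).
\end{align*}
Let $\kappa=(A-1)/2$. The number $\delta\in(0,1)$ will be chosen small, independently of $D$.

\emph{Entering.} Let $M_0$ be the starting value of $M$, and put $\delta'=\min(\delta,M_0)\ge a\delta M_0$. Consider a run of consecutive replaced samples. Each raises $y_j$ and lowers $y_{j+1}$. While $M\ge\delta'$, each reduces $y_{j+1}-y_j$ by at least $c\beta\delta'$. Hence $M$ drops below $\delta'$ within $N_D=\lceil D/(c\beta a\delta)\rceil+1$ steps.

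At the first such step, $M'<M\le\delta/c$. For small $\delta$, \eqref{eq:nothit} gives $H_i'\ge(1+\kappa)M$ for all $i\ne j$. So with probability at least $\eps^{N_D}$ we reach a state with $H_j=M\le\delta$ and $U\ge\kappa$. Restart the clock there.

\emph{One further step.} Call a step \emph{good} unless a clean sample hits a narrow gap. Suppose that $U>0$, so that $H_j=M$. In a good step, Lemma \ref{lem:step}(iii) for the narrow gaps, and the bound $H_i'\ge4M$ for the others, give
\begin{align*}
H_i'\ge(A+(1-\beta)U-CM)M\qquad(i\ne j).
\end{align*}
Also $H_j'=(1-\beta+O(M))M$ for a replaced sample, and $H_j'=(A+O(M))M$ for a clean one. Dividing, we find a constant $c_1\in(0,\kappa]$ with the following property. If $M\le c_1U$ and the step is good, then $U'\ge c_1$ after a replaced sample and $U'\ge c_1U$ after a clean one.

\emph{Staying.} Define $\nu>0$ by $3\nu=-\eps\log(1-\beta)-(1-\eps)\log A$. Choose $\eta>0$ with
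\begin{align*}
\bigl(A/(1-\beta)\bigr)^\eta\le e^\nu\qquad\text{and}\qquad c_1^{2\eta/\eps}\ge e^{-\nu}.
\end{align*}
Let $S_n$ count the replaced samples among the first $n$. By the strong law of large numbers there is $L$ such that, with probability at least $3/4$,
\begin{align}
\label{eq:lln}
|S_n-\eps n|\le\eta n+L\qquad\text{for all }n.
\end{align}
On this event, the number $\ell_n$ of consecutive clean samples just before time $n$ is at most $(2\eta n+2L)/\eps$. Put $B=(A/(1-\beta))^L$. We claim that, for small $\delta$ and as long as all steps are good,
\begin{align}
\label{eq:induct}
M_n\le B\delta e^{-\nu n}\qquad\text{and}\qquad U_n\ge c_1^{\ell_n+1}.
\end{align}
This holds for $n=0$. Suppose that it holds up to time $n$. Then $U_n\ge c_1^{1+2L/\eps}e^{-\nu n}$, so $M_n\le c_1U_n$ if $B\delta\le c_1^{2+2L/\eps}$. This gives the bound on $U_{n+1}$. For small $\delta$, the $O(M)$ terms contribute a factor of at most $e^\nu$ per step. Therefore
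\begin{align*}
M_{n+1}\le\delta(1-\beta)^{S_{n+1}}A^{n+1-S_{n+1}}e^{\nu(n+1)}\le B\delta e^{-\nu(n+1)},
\end{align*}
which proves the claim.

By \eqref{eq:clean}, the probability that some step fails to be good at a time when $M_n\le B\delta e^{-\nu n}$ is at most $\sum_n2K\Lambda C_0B\delta e^{-\nu n}$. This is at most $1/4$ for small $\delta$. Together with \eqref{eq:lln}, it shows that \eqref{eq:induct} holds forever with probability at least $1/2$. In that case $y_j$ and $y_{j+1}$ each move by at most $C\sum_nM_n\le1$ in total, again for small $\delta$. We may take $\pi(D)=\eps^{N_D}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose first that the adversary draws its samples from $F_n$. Then Lemma \ref{lem:gap}(i) applies, and both parts of Lemma \ref{lem:position} apply to every estimate. So for some $m>0$ the set
\begin{align*}
\mathcal C=\{M\ge m\text{ and }|y_i|\le1/m\text{ for all }i\}
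\end{align*}
satisfies $\Pbar(\text{not }\mathcal C)\le1/2$, from every state and starting time. It is therefore always reached with conditional probability at least $1/2$. By L\'evy's zero--one law, it is reached almost surely.

Let $k\ge j$. The adversary repeats the following attempt. It draws from $F_n$ until the state is in $\mathcal C$. It then tries to send $L$ consecutive samples above $Q_K$, and starts over if a clean sample intervenes. After that it aims every sample at gap $j$, and starts over if $Q_j\le z$.

During the $L$ upward steps, $M$ increases by Lemma \ref{lem:step}(iv). Every $y_i$ therefore rises by between $c\beta m$ and $C$ per step. For a suitable fixed $L$ we end with $y_j>1+\log z$ and $W\le D$, where $D$ depends on $L$ and $m$ but not on the state in $\mathcal C$. By Lemma \ref{lem:trap}, each attempt lasts forever with conditional probability at least $\eps^L\pi(D)$. Almost surely one of them does, and then $Q_k\ge Q_j>z$ at all later times.

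If $k<j$, the adversary sends its $L$ samples below $Q_1$ instead, and holds $Q_k<Q_{j+1}<1/z$ in the same way.
\end{proof}

\section{Proof of Theorem \ref{thm:impute}}
\label{app:impute}

Let $\eps<\eps^*$. Lemma \ref{lem:gap}(i) and Fatou's lemma give $P(M_n\to0)=0$. Since $|y_k'-y_k|\ge c\beta M$, almost surely no $y_k$ has a finite limit.

Let $\eps>\eps^*$, and let $\mathcal E$ be the event that $H_j$ tends to zero exponentially fast. On $\mathcal E$, Lemma \ref{lem:step} shows that $y_j$ and $y_{j+1}$ converge exponentially fast to a common finite limit. By Lemma \ref{lem:trap} and L\'evy's zero--one law, $\mathcal E$ holds almost surely on $\{\liminf W_n<\infty\}$. It remains to prove that $P(W_n\to\infty)=0$.

Suppose otherwise. Then for some $n_0$, with positive probability, $W_n\to\infty$ and $W_n>2C_0$ for all $n\ge n_0$. Modify the process so that a replaced sample is drawn from $F_n$ whenever $n\ge n_0$ and $W_n\le2C_0$. The modified process agrees with the original on this event.

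If $M\le1/(2C_0)$ and gap $j$ is narrow, then $W\le2C_0$. So in the modified process, after time $n_0$ and for small $M$, narrow gaps are hit only by samples from $F_n$. Lemma \ref{lem:gap}(i) therefore applies. Also $p_{j+1}\ge F_n(Q_{j+1})$ and $p_j\le F_n(Q_j)$. Hence Lemma \ref{lem:position}(i) applies to $Q_{j+1}$, and Lemma \ref{lem:position}(ii) applies to $Q_j$.

It follows that $\Pbar(W>D)\to0$ as $D\to\infty$. By Fatou's lemma, $P(W_n\to\infty)\le\Pbar(W>D)$ for every $D$. This is a contradiction. \qed

\section{Proof of Theorem \ref{thm:constant}}
\label{app:constant}

The update commutes with scaling, so we take $z=1$. Since $K>C_*$, we may assume that $K$ is large in terms of $a$ and $\beta$. Then $b\ge(1-\beta)/2$, so $c$ and $C$ do not depend on $K$. Also $A_k=A\le1+C/K$ for all $k$.

Put $d_k=\max(|y_k|,|y_{k+1}|)$ and $R_0=2/c$. After a hit, both ends of a gap lie within the old gap. By Lemma \ref{lem:step}(ii),
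\begin{align}
\label{eq:justhit}
d_k'\le R_0H_k'\qquad\text{if the sample $1$ hits gap $k$ and }H_k'\le c/2.
\end{align}
The plan is to show that a burst shrinks $M$ at an exponential rate independent of $K$, whereas the rest of the block restores it at a rate of only $O(1/K)$.

\medskip
\noindent\textbf{Step 1: a smallest gap near $1$ leads to a reduction.}
\emph{For every $R\ge R_0$ there are $\ell$ and $\gamma,\delta>0$, depending only on $R$, $a$ and $\beta$, with the following property. Suppose that $M_0\le\delta$, that a smallest gap $i$ has $d_i\le RM_0$, and that all samples equal $1$. Then at some time $1\le t\le\ell$ we have $M_t\le(1-\gamma)A^tM_0$, and a smallest gap $k$ has $d_k\le R_0M_t$.}

Take $\ell=\lceil2R/(c\beta)\rceil+2$ and $\gamma=4^{-\ell-2}\beta$, and then take $\delta$ small. Put $\mu_t=(1-\gamma)^{t+1}A^tM_0$, so that $M_0/2\le\mu_t\le2^\ell\delta$ for $t\le\ell$. Suppose that $M_t\ge\mu_t$ for all $t\le\ell$.

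Until gap $i$ is hit, $y_i$ and $y_{i+1}$ lie on the same side of $0$ and move towards it by at least $c\beta M_0/2$ per step. By \eqref{eq:inward} they cannot both pass $0$ in one step. So the gap is hit at some time $t<\ell$.

Up to the first hit, put $e_t=H_{i,t}/\mu_t-1$, so that $e_0\le2\gamma$. For small $\delta$, the error in Lemma \ref{lem:step}(iii) is at most $\gamma\mu_t$ while $e_t\le1$. The upper bound there, with $\mu=\mu_t$, gives
\begin{align*}
1+e_{t+1}\le\frac{1+2e_t+\gamma}{1-\gamma},\qquad\text{and so}\qquad e_{t+1}\le4e_t+4\gamma.
\end{align*}
Hence $e_t\le4^{t+1}\gamma\le\beta/4$. The hit then gives $H_{i,t+1}\le(1+\beta/4-\beta+\gamma)\mu_t<\mu_{t+1}$, a contradiction.

Let $t\ge1$ be the first time with $M_t<\mu_t$. By \eqref{eq:nothit} with $\mu=\mu_{t-1}$, every gap that was not just hit has $H_{k,t}\ge\mu_t$ when $\delta$ is small. So the smallest gap was just hit, and \eqref{eq:justhit} completes the step.

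\medskip
\noindent\textbf{Step 2: exponential decay during a burst.}
Let $\ell_0,\gamma_0,\delta_0$ be the constants of Step 1 for $R=R_0$, with $\delta_0\le c/2$. Call a state \emph{ready} if $M\le\delta_0$ and a smallest gap $k$ has $d_k\le R_0M$. Put $\omega=\gamma_0/(2\ell_0)$, which does not depend on $K$.

For large $K$ we have $(1-\gamma_0)A^t\le e^{-\omega t}$ for all $t\le\ell_0$. Step 1 then leads from one ready state to another. In between, $M$ grows by at most a bounded factor. Starting from a ready state, we thus have
\begin{align}
\label{eq:decay}
M_t\le C'e^{-\omega t}M_0\qquad\text{as long as all samples equal }1.
\end{align}

\medskip
\noindent\textbf{Step 3: the first burst.}
We show that a constant stream of ones leads from any state to a ready state.

First, $M_n\le\delta_0$ infinitely often. Otherwise every $y_k$ would eventually move in the direction of $0$ by between $c\beta\delta_0$ and $C$ per step. All of them would end up in $[-C,C]$, giving $M\le C/K\le\delta_0$ for large $K$.

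Now suppose that no state is ready. By \eqref{eq:justhit}, whenever $M_{n+1}\le\delta_0$, a smallest gap was not just hit. Lemma \ref{lem:step}(iv) then gives $M_n<M_{n+1}$ and $M_{n+1}\ge G(M_n)$, where $G$ is the minimum of the functions $G_k^\pm$ on $(0,\delta_0]$. Working backwards from the times with $M_n\le\delta_0$, we see that the whole sequence $M_n$ increases to a limit $m\le\delta_0$. By continuity $m\ge G(m)$, which is impossible.

Consequently $M_n\le C_1e^{-\omega n}$ throughout the first burst. The constant $C_1$ may depend on the initial state, but not on $T$.

\medskip
\noindent\textbf{Step 4: all very small gaps are near $1$.}
Put $m_n=m_0/(n+1)^2$, where $m_0$ is small and less than the initial value of $M$. By \eqref{eq:clean}, with probability at least $1-\eta$, no clean sample $x_n$ hits a gap with $H_k\le m_n/c$. We work on this event from now on. We claim that for some $R\ge R_0$, depending on $K$ but not on $T$,
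\begin{align}
\label{eq:local}
H_{k,n}\le m_n\quad\Longrightarrow\quad d_{k,n}\le RH_{k,n}.
\end{align}
The claim is empty for $n=0$. Assume it at time $n$, and let $H_k'\le m_{n+1}$. Then $H_k\le H_k'/c\le m_n/c$. If gap $k$ was hit, the sample was $1$, and \eqref{eq:justhit} applies.

Otherwise let $H_i=\min(H_{k-1},H_k,H_{k+1})$. Lemma \ref{lem:step}(iii) gives $AH_i\le H_k'+CH_k^2\le\sqrt A\,H_k'$ for small $m_0$. Thus $H_i\le m_n$, and so $d_i\le RH_k'/\sqrt A$. Gaps $i$ and $k$ share an end. Therefore
\begin{align*}
d_k'\le d_i+CH_k\le(R/\sqrt A+C)H_k'\le RH_k'
\end{align*}
for large $R$. This proves \eqref{eq:local}.

\medskip
\noindent\textbf{Step 5: all later blocks.}
Lemma \ref{lem:step}(iii), applied to a smallest gap, gives $M'\le(A+CM)M$. Hence $M'\le e^{C_2/K}M$ when $M\le1/K$, with $C_2$ independent of $K$. Take $C_*\ge4C_2/\omega$ and put $\nu=\omega\eps/4$, so that $C_2/K\le\nu$.

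Let $\delta_1\le1/K$ be small, and consider a burst that starts at a time $n$ with $M_n\le\min(m_n,\delta_1)$. By \eqref{eq:local} and Step 1, a ready state is reached within a bounded number of steps. By \eqref{eq:decay}, $M_{n+t}\le C_3e^{-\omega t}M_n$ during the burst. Neither $\delta_1$ nor $C_3\ge1$ depends on $T$.

Take $T$ so large that $C_1,C_3\le e^{\nu T/2}$ and that $e^{-\nu n}\le\min(m_n,\delta_1)$ for all $n\ge\eps T$. We prove by induction that
\begin{align}
\label{eq:final}
M_n\le e^{-\nu n}\qquad\text{for all }n\ge\lceil\eps T\rceil.
\end{align}
At the end of the first burst, $M\le e^{-7\nu T/2}$. As long as \eqref{eq:final} has held, the two bounds above apply. From the end of one burst to the end of the next, $M$ is then multiplied by at most $e^{-5\nu T/2}$, and at intermediate times by at most $e^{3\nu T/2}$. Between the ends of bursts $i$ and $i+1$ we thus have
\begin{align*}
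M_n\le e^{-(5i-1)\nu T/2}\le e^{-(i+1)\nu T}\le e^{-\nu n}.
\end{align*}
This closes the induction.

\medskip
\noindent\textbf{Step 6: crossing takes a long time.}
Put $\xi=Re^{-\nu n}$ for a large $n$. By \eqref{eq:local} and \eqref{eq:final}, at every time from $n$ on, some estimate lies in $[e^{-\xi},e^\xi]$. Let $Q_{k,n}<1/r$. While $Q_k<e^{-\xi}$, we must have $k<K$ and $Q_{k+1}\le e^\xi$. Then \eqref{eq:inward} gives
\begin{align*}
e^\xi-Q_k'\ge(1-\beta)(e^\xi-Q_k).
\end{align*}
The distance $e^\xi-Q_k$ starts above $1-1/r$. It must fall to $e^\xi-e^{-\xi}=O(e^{-\nu n})$ before $Q_k$ can reach $1$, which takes at least $(\nu n-O(1))/|\log(1-\beta)|$ steps. For an estimate above $r$, the same argument applies to $Q_k-e^{-\xi}$. The theorem follows with $\chi=\nu/(2|\log(1-\beta)|)$. \qed

\section{Proof of Theorem \ref{thm:class}}
\label{app:class}

Let the clean samples be uniform on $[1/2,1]$, and fix $z>1$. Take $j=K-1$ in case (a) and $j=1$ in case (b). Start with $Q_j=2z$ and with $g=Q_{j+1}-Q_j$ so small that $H_j=M$. The adversary always sends $Q_{j+1}$. Let $\tau$ be the first time at which $Q_j\le z$.

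We first show that $\lambda_j\le\lambda_{j+1}$ before time $\tau$. In case (a), this holds because $\lambda_{K-1}\le\beta_{K-1,n}H_{K-1}=\lambda_K$.

In case (b), it suffices to show that $H_1$ remains the smallest of the $H_k$. Write $\beta=\beta_n$, which we may assume positive, and $s_k=1-q_{k+1}$. Substituting the pair $(1-s_k\mu,\ 1+q_k\mu)$, for which $H_k=\mu$, into the update gives
\begin{align*}
G_k^-(\mu)=\mu+\frac{\beta\mu\Delta(1+q_k\mu)}{(1-\Delta)\dfrac{1-\beta s_k\mu}{1-s_k\mu}-\beta\mu\Delta q_k}.
\end{align*}
As $k$ increases, the numerator increases and the positive denominator decreases. Suppose that $H_1=M$. Before time $\tau$ every sample is at most $Q_2$, so both ends of each gap $k\ge2$ move down. By Lemma \ref{lem:step}(iv),
\begin{align*}
H_k'\ge G_k^-(H_1)\ge G_1^-(H_1)\ge H_1'.
\end{align*}
The last step is an equality for a clean sample, and it holds for a hit because a hit reduces $H_1$. Thus $H_1$ stays smallest.

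In both cases, put $\kappa=\min(\eps-\Delta_j,\ 1-q_{j+1})>0$. Before time $\tau$ we have $\lambda_jQ_j\le\lambda_{j+1}Q_{j+1}$. The conditional mean of $g'-g$ is therefore
\begin{align*}
-\lambda_{j+1}Q_{j+1}(1-q_{j+1})+\lambda_jQ_j(1-\eps-q_j)\le-\kappa\lambda_{j+1}Q_{j+1}.
\end{align*}
Since $g$ is positive, summing gives $E\sum_{n<\tau}\lambda_{j+1,n}Q_{j+1,n}\le g_0/\kappa$, where $g_0$ is the initial value of $g$. This sum bounds the total movement of $Q_j$, which is at least $z$ if $\tau<\infty$. Hence
\begin{align*}
P(\tau<\infty)\le\frac{g_0}{\kappa z}.
\end{align*}
For $g_0\le\kappa z/2$, all estimates with index at least $j$ stay above $z$ forever with probability at least $1/2$. Since $z$ was arbitrary, none of them withstands $\eps$. \qed

\end{document}
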